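\documentclass[a4paper,11pt]{article}

\usepackage[headinclude]{typearea}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\domain}{\R^d\times\R_0^+}

\title{A Short Existence and Uniqueness Proof for SDEs with Discontinuous Drift Under a Non-Parallelity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

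\begin{abstract}
In this paper we give a short proof of a theorem of Shardin and Sz\"olgyenyi on time-inhomogeneous stochastic differential equations whose drift jumps along a hypersurface. The diffusion coefficient may be degenerate, but must not be parallel to this hypersurface. Earlier proofs transform the equation into one with locally Lipschitz coefficients. We instead compare two approximate solutions by applying the classical It\^o formula to a square root and to a logarithm. The resulting estimate yields both strong existence and pathwise uniqueness. Besides non-parallelity, we only require that the hypersurface is the zero set of a $C^{2,1}$ function, that the coefficients are locally bounded, that the diffusion coefficient and the two pieces of the drift are locally Lipschitz in space, and that a Lyapunov condition excludes explosion. The same proof covers finitely many such hypersurfaces, which may intersect.
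\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we revisit the stochastic differential equations (SDEs) that arise when a diffusion is controlled by a threshold policy. The drift of such an equation jumps at the threshold, and under partial information the diffusion coefficient is typically degenerate. Shardin and Sz\"olgyenyi \cite{SS} meet this situation in a model of an energy storage facility. To show that their policy is admissible, they prove that a unique global strong solution exists under smoothness and growth conditions, provided that the noise is not parallel to the threshold \cite[Theorem 4.5]{SS}.

\medskip
Zvonkin \cite{Zv} and Veretennikov \cite{Ve} treat bounded measurable drift and non-degenerate noise by a change of the state variable. Leobacher, Sz\"olgyenyi, and Thonhauser \cite{LST} carry this idea over to degenerate noise, and the proof in \cite{SS} builds on theirs. It flattens the hypersurface, constructs a second transformation from iterated integrals, checks that the new coefficients are locally Lipschitz, and inverts the transformation locally. Since the inverse is not $C^2$, it also needs an extension of It\^o's formula. The local solutions are then concatenated.

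Leobacher and Sz\"olgyenyi \cite{LS17} introduce a more explicit, globally invertible transformation for time-homogeneous equations. M\"uller-Gronbach, Rauh\"ogger, and Yaroslavtseva \cite[Remark 6]{MRY} point out gaps concerning the extended It\^o formula of \cite{LST} and its use in \cite{LS17}. They give a complete proof in their time-homogeneous setting, which relies on the transformation and on a new It\^o formula.

\medskip
The main contribution of this paper is a proof of the full theorem of \cite{SS} that does not transform the equation. Consider two approximate solutions $X,Y$ and set $R=(\eps^2+\|X-Y\|^2)^{1/2}$. Their drifts differ by $O(R)$, unless $X$ lies in a strip of width $O(R)$ around the hypersurface $\{f=0\}$. It\^o's formula for
\[
\sqrt{f(X_t,t)^2+R_t^2}
\]
shows that the expected time spent in this strip, weighted by $1/R$, is bounded uniformly in $\eps$. This is precisely the quantity needed to control It\^o's formula for $\log R_t^2$. Existence and uniqueness both follow from these two computations. Apart from basic It\^o calculus, we only use the solvability of SDEs with bounded Lipschitz coefficients. We need neither local times, nor weak solutions, nor the Yamada--Watanabe theorem.

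Several ingredients are known. The logarithmic distance is the functional used by Crippa and De Lellis \cite{CD} for ordinary differential equations. Champagnat and Jabin \cite{CJ} apply it to SDEs under Sobolev type conditions, and obtain strong solutions as limits of solutions to regularized equations, as we do. Leobacher and Sz\"olgyenyi \cite[Theorem 2.7]{LS18} bound the occupation time of a strip of fixed width by means of Tanaka's formula, and for constant $R$ our square root is a familiar smoothing of the absolute value in that formula. Explosion is excluded by the test of Khasminskii \cite{Kh}. What we add is the occupation estimate for a strip whose width is the random distance between the two processes.

\medskip
In Section \ref{sec:result} we state the theorem, both under the assumptions of \cite{SS} and under the weaker ones that we use. Section \ref{sec:several} applies the method to several thresholds. The proof of the theorem is given in Appendix \ref{app:proof}, which can be read directly after Section \ref{sec:result}.

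\section{Existence and uniqueness result}
\label{sec:result}

Let $W$ be a $d$-dimensional standard Brownian motion on a filtered probability space satisfying the usual conditions. For Borel functions $\alpha:\domain\to\R^d$ and $\beta:\domain\to\R^{d\times d}$ we study
\begin{equation}\label{eq:sde}
dX_t=\alpha(X_t,t)\,dt+\beta(X_t,t)\,dW_t\,,\qquad X_0=x_0\in\R^d\,.
\end{equation}
Solutions are continuous and adapted. A solution is strong if it is adapted to the augmented filtration of $W$, and uniqueness means pathwise uniqueness among all solutions. We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $\nabla$ for the derivative in $x$, so that gradients are row vectors, and
\[
\cL g=\frac{\partial g}{\partial t}+\nabla g\,\alpha+\frac12\tr\bigl(\beta^\top\nabla^2g\,\beta\bigr)\,.
\]

We first recall the setting of \cite[Assumptions 4.1 and 4.2]{SS}. There, time is appended to the state as a further coordinate, which gives an equivalent equation. Triple smoothness indices refer to $x_1$, to $(x_2,\dots,x_d)$, and to $t$.

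\begin{assumption}\label{ass:source}
\leavevmode
\begin{enumerate}
\item[(s1)] $f:\domain\to\R$ is of class $C^{3,5,3}$ with $|\partial f/\partial x_1|>0$, and $e:\domain\to\R$, also of class $C^{3,5,3}$, is its inverse with respect to the first variable;
\item[(s2)] $\alpha=\alpha_+$ on $\{f>0\}$ and $\alpha=\alpha_-$ on $\{f<0\}$, and $\alpha_+,\alpha_-,\beta$ are of class $C^{1,3,2}$ on $\domain$;
\item[(s3)] $\|\nabla f\,\beta\|^2\ge c$ for a constant $c>0$;
\item[(s4)] with $F(x,t)=(f(x,t),x_2,\dots,x_d)^\top$, define $\hat\alpha,\hat\beta$ by
\[
\hat\alpha(F(x,t),t)=\cL F(x,t)\,,\qquad \hat\beta(F(x,t),t)=(\nabla F\,\beta)(x,t)\,;
\]
then $\hat\beta$ is Lipschitz and $\|\hat\alpha(z,t)\|+\|\hat\beta(z,t)\|\le c_1+c_2\|z\|$ for constants $c_1,c_2$.
\end{enumerate}
\end{assumption}

\begin{remark}
In \cite{SS} the globally defined inverse $e$ is introduced as a consequence of $|\partial f/\partial x_1|>0$, and is used to define $\hat\alpha,\hat\beta$ on $\domain$. It has to be read as a part of the hypotheses. Indeed, for $d=1$, $f=\arctan x$, $\beta=1+x^2$, and $\alpha=x(1+x^2)$ we have $\cL f=0$ and $\nabla f\,\beta=1$, but the solution $\tan(\arctan x_0+W_t)$ explodes.
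\end{remark}

Our proof only uses the following properties.

\begin{assumption}\label{ass:weak}
\leavevmode
\begin{enumerate}
\item[(a1)] $f\in C^{2,1}(\domain)$;
\item[(a2)] $\alpha=\alpha_\pm$ on $\{\pm f>0\}$ for Borel functions $\alpha_\pm:\domain\to\R^d$; on every compact set $\alpha,\alpha_\pm,\beta$ are bounded and $\alpha_\pm,\beta$ are Lipschitz in $x$, uniformly in $t$;
\item[(a3)] $|f|+\|\nabla f\,\beta\|^2$ is bounded away from zero on every compact set;
\item[(a4)] there are $\lambda\ge0$ and a non-negative $V\in C^{2,1}(\domain)$ such that $\cL V\le\lambda V$ and, for every $T>0$, $\inf_{t\le T}V(x,t)\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
\end{assumption}

For continuous $\beta$, the non-parallelity condition (a3) just says that $\nabla f\,\beta\ne0$ on $\{f=0\}$. Without it there may be no solution, see \cite[Section 1 and Example 4.2]{LST}.

\begin{lemma}\label{lem:implies}
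Assumption \ref{ass:source} implies Assumption \ref{ass:weak}.
\end{lemma}

\begin{proof}
Items (a1)--(a3) are immediate, except for the local boundedness of $\alpha$ on $\{f=0\}$. By (s4), $\cL F$ is locally bounded. Hence so are $\nabla F\,\alpha$ and $\alpha$, since $\nabla F$ is continuous and invertible.

For (a4) take $V=1+\|F\|^2$. By (s4), $\cL V=2F^\top\cL F+\|\nabla F\,\beta\|^2\le\lambda V$ for some $\lambda$. The sets $\{(x,t):t\le T,\ \|F(x,t)\|\le r\}$ are bounded, because $x_1=e(F(x,t),t)$ and $e$ is continuous. This gives the required growth of $V$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:weak}, and in particular under Assumption \ref{ass:source}, equation \eqref{eq:sde} has a unique global strong solution for every $x_0\in\R^d$.
\end{theorem}

The theorem is proven in Appendix \ref{app:proof}.

\section{Application to several thresholds}
\label{sec:several}

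The storage policy in \cite[Section 5]{SS} has one threshold for buying and one for selling. There, solutions are pasted together along a hypersurface that separates the two. In our proof each threshold contributes one summand to an estimate, so no separation is needed.

\begin{proposition}\label{prop:several}
Let each of $f_1,\dots,f_m$ satisfy (a1) and (a3). For $\iota\in\{-1,1\}^m$ let $\alpha=\alpha_\iota$ on $\{\iota_1f_1>0,\dots,\iota_mf_m>0\}$, where $\alpha,\alpha_\iota,\beta$ have the regularity required of $\alpha,\alpha_\pm,\beta$ in (a2). If (a4) holds, then \eqref{eq:sde} has a unique global strong solution.
\end{proposition}

\begin{proof}
We follow Appendix \ref{app:proof}, with $K$ chosen for all $f_k$ and $\alpha_\iota$. In Definition \ref{def:eps} we require $a_t=\alpha(X_t,t)$ whenever $\min_k|f_k(X_t,t)|>\eps$. We replace \eqref{eq:smooth} by the convex combination
\[
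\alpha_\eps=\sum_\iota\alpha_\iota\prod_{k=1}^m\theta_{k,\iota_k}\,,\qquad
\theta_{k,1}=\min\{1,f_k^+/\eps\}\,,\quad\theta_{k,-1}=1-\theta_{k,1}\,.
\]
The proof of Lemma \ref{lem:occ} uses no property of the drifts other than boundedness, so it applies to the process $I^k$ formed with $f_k$, for each $k$. Estimate \eqref{eq:drift} holds with $I=I^1+\dots+I^m$, which gives Lemma \ref{lem:stab}. In the proof of the theorem we use \eqref{eq:null} for each $f_k$. Nothing else changes.
\end{proof}

For example, the planar equation $dX_t=\alpha(X_t)\,dt+(1,1)^\top dW^1_t$ has a unique global strong solution whenever $\alpha$ is bounded, Borel, and constant on each open quadrant. Here $f_k=x_k$ and $V=1+\|x\|^2$.

\appendix
\section{Proof of the existence and uniqueness result}
\label{app:proof}

Let Assumption \ref{ass:weak} hold. We will use It\^o's theorem: an SDE whose coefficients are Borel, bounded, and Lipschitz in $x$ uniformly in $t$ has a unique strong solution, see \cite[Chapter 5, Theorems 2.5 and 2.9]{KS}.

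Fix an integer $N>\|x_0\|$ and set
\[
B=\{x:\|x\|\le N+1\}\,,\qquad \chi(x)=\min\{1,(N+1-\|x\|)^+\}\,.
\]
Choose $K$ such that on $B\times[0,N]$ the functions $\alpha,\alpha_\pm$ are bounded by $K$, and $f,\alpha_\pm$ are $K$-Lipschitz in $x$. The letter $C$ denotes constants that depend only on $N$, $K$, $f$, and the coefficients.

\begin{definition}\label{def:eps}
Let $\eps\in(0,1]$ and let $\zeta\le N$ be a stopping time. An \emph{$\eps$-solution} on $[0,\zeta]$ is a continuous adapted $B$-valued process $X$ that satisfies
\begin{equation}\label{eq:eps}
dX_t=\chi(X_t)^2a_t\,dt+\chi(X_t)\beta(X_t,t)\,dW_t\,,\qquad X_0=x_0\,,
\end{equation}
on this interval, where $a$ is progressively measurable, $\|a_t\|\le K$, and $a_t=\alpha(X_t,t)$ whenever $|f(X_t,t)|>\eps$.
\end{definition}

For the next two lemmas let $X,Y$ be $\eps$-solutions on $[0,\zeta]$, and put
\[
Z_t=X_t-Y_t\,,\qquad R_t=\sqrt{\eps^2+\|Z_t\|^2}\,,\qquad U_t=f(X_t,t)\,.
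\]
Dropping the time index, we write
\[
dZ=p\,dt+D\,dW\,,\qquad dU=q\,dt+\gamma\,dW\,,
\]
where $\gamma=\chi(X)(\nabla f\,\beta)(X,t)$ by It\^o's formula. All of $Z,R,U,p,q,D,\gamma$ are bounded by $C$. Moreover $\|D\|\le CR$, since $\chi\beta$ is Lipschitz in $x$. The first lemma bounds the weighted time that $X$ spends near the discontinuity.

\begin{lemma}\label{lem:occ}
The process $I=\chi(X)^2R^{-1}\1_{\{|U|\le(K+1)R\}}$ satisfies $\E\int_0^\zeta I_t\,dt\le C$.
\end{lemma}

\begin{proof}
The process $\Phi=\sqrt{U^2+R^2}=\sqrt{\eps^2+U^2+\|Z\|^2}$ is a smooth function of $(U,Z)$. It\^o's formula gives
\[
d\Phi=\Bigl(\frac{Uq+Z^\top p}{\Phi}+H\Bigr)dt+\frac{U\gamma+Z^\top D}{\Phi}\,dW\,,
\]
where
\begin{align*}
2\Phi^3H&=(U^2+R^2)(\|\gamma\|^2+\|D\|^2)-\|U\gamma+Z^\top D\|^2\\
&\ge(U^2+R^2)(\|\gamma\|^2+\|D\|^2)-\bigl(|U|\,\|\gamma\|+R\|D\|\bigr)^2
=\bigl(R\|\gamma\|-|U|\,\|D\|\bigr)^2\,.
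\end{align*}
In particular $H\ge0$. Since $\Phi$ and the two quotients in $d\Phi$ are bounded by $C$, taking expectations yields $\E\int_0^\zeta H_t\,dt\le C$.

It remains to show that $I\le C(1+H)$. Suppose that $|U|\le(K+1)R$. Then $\Phi\le CR$ and $|U|\,\|D\|\le CR^2$, so
\[
R^2\|\gamma\|^2\le2\bigl(R\|\gamma\|-|U|\,\|D\|\bigr)^2+2U^2\|D\|^2\le CR^3H+CR^4\,.
\]
As $R\le C$, this gives $\|\gamma\|^2\le CR(1+H)$. By (a3) and $\chi\le1$ we conclude that
\[
\chi(X)^2\le C\bigl(|U|+\|\gamma\|^2\bigr)\le CR(1+H)\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
For every $\eta>0$,
\[
\P\Bigl(\sup_{t\le\zeta}\|X_t-Y_t\|\ge\eta\Bigr)\le\frac{C}{\log(1+\eta^2/\eps^2)}\,.
\]
\end{lemma}

\begin{proof}
Let $a,a'$ belong to $X,Y$ as in \eqref{eq:eps}. We have $|f(Y,t)-U|\le KR$. So if $|U|>(K+1)R$, then $f(X,t)$ and $f(Y,t)$ have the same sign and both exceed $R\ge\eps$ in modulus, whence $\|a-a'\|\le KR$. In any case $\|a-a'\|\le2K$. Since $\chi^2$ is Lipschitz, we obtain
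\begin{equation}\label{eq:drift}
\|p\|\le\chi(X)^2\|a-a'\|+K\,|\chi(X)^2-\chi(Y)^2|\le CR(1+I)\,.
\end{equation}
It\^o's formula gives
\[
d\log R^2=\Bigl(\frac{2Z^\top p+\|D\|^2}{R^2}-\frac{2\|Z^\top D\|^2}{R^4}\Bigr)dt+\frac{2Z^\top D}{R^2}\,dW\,.
\]
By \eqref{eq:drift} and $\|D\|\le CR$, the drift is at most $C(1+I)$ and the stochastic integrand is bounded. Let $\tau=\zeta\wedge\inf\{t\le\zeta:\|Z_t\|\ge\eta\}$. Since $R_0=\eps$, Lemma \ref{lem:occ} yields
\[
\E\log\bigl(1+\|Z_\tau\|^2/\eps^2\bigr)\le C\,\E\int_0^\zeta(1+I_t)\,dt\le C\,.
\]
The claim follows from Markov's inequality.
\end{proof}

With this estimate at hand we can prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: uniqueness.}
Let $X,Y$ solve \eqref{eq:sde} up to a bounded stopping time $\rho$. Let $\zeta$ be the minimum of $\rho$, $N$, and the first time at which $\|X\|$ or $\|Y\|$ reaches $N$. On $[0,\zeta]$ we have $\chi(X)=\chi(Y)=1$, so both processes are $\eps$-solutions for every $\eps$. Letting $\eps\to0$ in Lemma \ref{lem:stab}, and then $N\to\infty$, we get $X=Y$ on $[0,\rho]$ a.s.

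\medskip
\emph{Step 2: existence for fixed $N$.}
Define
\begin{equation}\label{eq:smooth}
\alpha_\eps=\theta\alpha_++(1-\theta)\alpha_-\,,\qquad\theta=\min\{1,f^+/\eps\}\,,
\end{equation}
so that $\alpha_\eps=\alpha$ on $\{|f|>\eps\}$. By It\^o's theorem, the SDE with coefficients $\chi^2\alpha_\eps$ and $\chi\beta$ has a unique strong solution $X^\eps$ on $[0,N]$ starting in $x_0$. Both coefficients vanish on $\partial B$, so $X^\eps$ is constant once it reaches $\partial B$, and it stays in $B$. Thus $X^\delta$ is an $\eps$-solution whenever $\delta\le\eps$.

By Lemma \ref{lem:stab}, the family $(X^\eps)$ is Cauchy in probability for the supremum norm as $\eps\to0$. Hence there are $\eps_n\downarrow0$ such that $X^n:=X^{\eps_n}$ a.s.\ converges uniformly to a continuous process $X$, which is adapted to the augmented filtration of $W$.

Fix $\eps\in(0,1]$. For large $n$ we apply Lemma \ref{lem:occ} to the pair of $\eps$-solutions $(X^n,X^n)$, for which $R\equiv\eps$. Together with Fatou's lemma this gives
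\begin{equation}\label{eq:null}
\E\int_0^N\chi(X_t)^2\1_{\{f(X_t,t)=0\}}\,dt
\le\liminf_{n\to\infty}\E\int_0^N\chi(X^n_t)^2\1_{\{|f(X^n_t,t)|\le\eps\}}\,dt\le C\eps\,.
\end{equation}
As $\eps$ is arbitrary, for almost all $(\omega,t)$ we have $\chi(X_t)=0$ or $f(X_t,t)\ne0$. In either case
\[
\chi(X^n_t)^2\alpha_{\eps_n}(X^n_t,t)\longrightarrow\chi(X_t)^2\alpha(X_t,t)\,.
\]
Bounded convergence and It\^o's isometry now let us pass to the limit in the equation for $X^n$. So $X$ solves the SDE with coefficients $\chi^2\alpha$ and $\chi\beta$ on $[0,N]$.

\medskip
\emph{Step 3: global existence.}
Denote the process from Step 2 by $X^{(N)}$. It solves \eqref{eq:sde} up to the time $\zeta_N=N\wedge\inf\{t\le N:\|X^{(N)}_t\|\ge N\}$. By Step 1, $X^{(N)}$ and $X^{(N+1)}$ agree up to $\zeta_N\wedge\zeta_{N+1}$. Therefore $\zeta_N\le\zeta_{N+1}$, and these processes define a strong solution on $[0,\sup_N\zeta_N)$. For $T<N$, It\^o's formula for $\exp(-\lambda t)V(X^{(N)}_t,t)$ on $[0,T\wedge\zeta_N]$ and (a4) give
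\[
\P(\zeta_N\le T)\inf_{\|x\|=N,\ t\le T}V(x,t)\le\exp(\lambda T)\,V(x_0,0)\,.
\]
The infimum tends to infinity with $N$. Hence $\sup_N\zeta_N=\infty$ a.s., and the solution is global. The statement under Assumption \ref{ass:source} follows by Lemma \ref{lem:implies}.
\end{proof}

\end{document}
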